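# Five Evolving Neurons Suffice: A Short Proof that Evolving Recurrent Neural Networks are Super-Turing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Cabessa and Siegelmann showed that recurrent neural networks with bounded, time-varying weights, rational or real, decide every language in exponential time and exactly P/poly in polynomial time. Their proof rests on the simulation of Turing machines by static networks. We replace that simulation with five explicit neurons that evaluate a Boolean circuit at one gate per time step. Each gate's outgoing wires are written as the digits of a weight, so a single multiplication delivers its value to every gate that needs it. One induction verifies the construction, which serves both time bounds. No earlier theorem on neural networks is assumed.**

## I. Introduction

A network whose weights vary over time receives new information at every step. Cabessa and Siegelmann [1] determined how much computational power this provides. Such *evolving* networks decide all languages in exponential time and the class **P/poly** in polynomial time, and thus match the static real-weighted networks of Siegelmann and Sontag [2].

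In the proof of [1], one evolving weight broadcasts encoded advice strings. A static subnetwork stores the input, counts the advice strings, captures the right one, decodes it, and runs a Turing machine on it. This subnetwork is not exhibited; its existence is drawn from the Turing universality of rational networks [3]. Later refinements, concerning two-valued weights [4] and the Kolmogorov complexity of the weights [5], also proceed by simulating Turing machines.

Here we let the weights act directly as the wires of a circuit. One neuron reserves a digit for each gate not yet evaluated. As soon as a bit is known, it is added to the digits of all the gates that use it. When a gate's turn comes, the sum of its operands is therefore already the leading digit. There is nothing to look up, and the network needs no counter, advice decoder or finite control. The only outside result we use is the textbook description of **P/poly** by circuits.

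Several ingredients are borrowed. Storing data in well-separated digits of an activation value comes from [2], [3]. The use of circuit families, and the rounding argument of Lemma 3, come from [2]. An evolving network unrolled in time is a deep narrow network, and in that setting [6] and [7] also pack data into one number, but scan its digits to fetch operands. Malach [8] evaluates one gate per step with step-dependent weights, in a model that can read its whole history. What appears to be new is the delivery of operands in advance (Lemma 2), which is the source of the simplification.

## II. Static Recurrent Neural Networks

We use the model of [1]–[3]. A *recurrent neural network* (RNN) has finitely many neurons $x_1,\dots,x_N$, all initially $0$, and two input lines $u_d,u_v$. Its dynamics is

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}\,x_j(t)+b_{id}\,u_d(t)+b_{iv}\,u_v(t)+c_i\Big),\tag{1}$$

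where $\sigma(z)=\min(1,\max(0,z))$.

A word $u=u_0\cdots u_{n-1}\in\{0,1\}^+$ is presented by setting $(u_d(t),u_v(t))=(u_t,1)$ for $t<n$, and $(0,0)$ afterwards. Two of the neurons, $y_d$ and $y_v$, are outputs. The word is *classified at time* $\tau$ if both outputs are $0$ at all other times, $y_v(\tau)=1$, and $y_d(\tau)$ is $1$ (acceptance) or $0$ (rejection). The network *decides* $L\subseteq\{0,1\}^+$ *in time* $T$ if it classifies every $u$ by time $T(|u|)$ and accepts exactly the words of $L$.

Write RNN[$\mathbb R$] for a network with real weights. The following result of [2] is the benchmark for evolving networks.

*Theorem 1:* Every language is decided in exponential time by some RNN[$\mathbb R$]. The languages that such networks decide in polynomial time are exactly those of **P/poly**.

Theorem 1 plays no part in our analysis of evolving networks. It enters only in the final comparison (Theorem 3). While [1] quotes it, we include a proof in the Appendix.

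## III. Evolving Recurrent Neural Networks

An *evolving* network obeys (1) with weights and biases that depend on $t$. They do not depend on the input, and they all stay in one bounded interval. We write Ev-RNN[$\mathbb Q$] or Ev-RNN[$\mathbb R$] according as they are rational or real.

We shall program these networks with circuits. All our gates are NAND gates with two incoming wires. The two wires may share a source, which gives negation. A language $L$ *has circuits of size* $s$ if, for each $n$, some circuit with at most $s(n)$ gates decides $L\cap\{0,1\}^n$. We need two standard facts.

- **(F1)** Every language has circuits of size $O(2^n)$. Indeed, the expansion $f=(x\wedge f|_{x=1})\vee(\neg x\wedge f|_{x=0})$ gives the recurrence $s(n)=2s(n-1)+4$.
- **(F2)** A language has circuits of polynomial size if and only if it is in **P/poly**, that is, decided by a polynomial-time Turing machine with polynomially long advice depending only on the input length [9, Ch. 6].

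Since a network does not know the input length beforehand, we first join the circuits for all lengths into one.

A *stream circuit* is an infinite sequence of gates $g_1,g_2,\dots$. Its *nodes of date* $t$ are $u_d(t)$, $u_v(t)$ and, if $t\ge1$, $g_t$. Each gate takes its two wires from nodes of strictly earlier date, and each node is the source of finitely many wires. Some gates are *marked*, as either accepting or rejecting. The circuit *decides $L$ in time $T$* if, on every input $u$, exactly one marked gate has value $1$, this gate has date at most $T(|u|)$, and it is accepting if and only if $u\in L$.

*Lemma 1:* If $L$ has circuits of size $s$, then some stream circuit decides $L$ in time $O\big(\sum_{m\le n}(m+s(m))\big)$.

*Proof:* List the gates in consecutive blocks $B_1,B_2,\dots$. Block $B_m$ has $O(m+s(m))$ gates and does the following.

1. It copies $u_d(0),\dots,u_d(m-1)$ by double negation. The last bit is taken from its input node, and the others from their copies in $B_{m-1}$.
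2. It applies the circuit for length $m$ to these copies, obtaining a bit $c$.
3. It computes $\ell=u_v(m-1)\wedge\neg u_v(m)$, then $\ell\wedge c$ at an accepting gate and $\ell\wedge\neg c$ at a rejecting gate.

The gates of $B_m$ have date at least $m$, and those of step 3 have date greater than $m$, so all wires go forward in time. Each node feeds at most two blocks, hence finitely many wires. Finally, $\ell=1$ exactly when $m=|u|$. So exactly one marked gate has value $1$; it lies in $B_{|u|}$ and gives the correct answer. □

## IV. The Computational Power of Evolving Recurrent Neural Networks

We begin with the five-neuron network, which yields both lower bounds. We then prove the upper bound for polynomial time and collect the results.

*Lemma 2:* If a stream circuit decides $L$ in time $T$, then an Ev-RNN[$\mathbb Q$] with five neurons decides $L$ in time $T+1$.

*Proof:* Define the *weight* of a node $\nu$ of date $t$ as

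$$\sum_{\text{wires }\nu\to g_k}5^{\,t+1-k}.$$

This sum is finite, hence rational, and it is at most $2(1+\frac15+\frac1{25}+\cdots)=\frac52$. Let $\alpha_t,\beta_t,\gamma_t$ be the weights of the nodes $u_d(t),u_v(t),g_t$. Let the bits $\mu_t$ and $\lambda_t$ indicate that $g_t$ is marked and that it is accepting, respectively. Put $\gamma_0=\mu_0=\lambda_0=0$. None of these numbers depends on the input.

The neurons are $x,p,q,y_d,y_v$. With the abbreviation

$$z(t)=5\big(3x(t)-p(t)-q(t)\big)+\alpha_t\,u_d(t)+\beta_t\,u_v(t)+\gamma_t\big(1-q(t)\big),\tag{2}$$

the whole network is

$$\begin{aligned}
x(t+1)&=\sigma\big(z(t)/3\big), & y_d(t+1)&=\sigma\big(\lambda_t(1-q(t))\big),\\
p(t+1)&=\sigma\big(2z(t)-1\big), & y_v(t+1)&=\sigma\big(\mu_t(1-q(t))\big).\\
q(t+1)&=\sigma\big(2z(t)-3\big),
\end{aligned}$$

Substituting (2) gives equations of the form (1), with rational weights in $[-30,30]$.

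Fix an input. Let $D_k(t)\in\{0,1,2\}$ count the wires into $g_k$ whose source has value $1$ and date at most $t$. We claim that

$$z(t)=\sum_{k>t}D_k(t)\,5^{\,t+1-k}\qquad\text{for all }t\ge0.\tag{3}$$

For $t=0$, both sides equal $\alpha_0u_d(0)+\beta_0u_v(0)$.

Assume (3) at time $t$, and write $z(t)=d+r$ with $d=D_{t+1}(t)$. Both sources of $g_{t+1}$ have date at most $t$, so $d$ is the sum of its two operands. The remainder satisfies $0\le r\le2(\frac15+\frac1{25}+\cdots)=\frac12$. There are three cases.

| $d$ | range of $2z(t)$ | $p(t+1)$ | $q(t+1)$ | $g_{t+1}$ |
|:-:|:-:|:-:|:-:|:-:|
| 0 | $[0,1]$ | 0 | 0 | 1 |
| 1 | $[2,3]$ | 1 | 0 | 1 |
| 2 | $[4,5]$ | 1 | 1 | 0 |

In each of them,

$$3x(t+1)=d+r,\qquad p(t+1)+q(t+1)=d,\qquad 1-q(t+1)=g_{t+1}.\tag{4}$$

At time $t+1$, the first term of (2) is therefore

$$5r=\sum_{k>t+1}D_k(t)\,5^{\,t+2-k}.$$

The other three terms add $5^{t+2-k}$ for each wire into $g_k$ from a node of date $t+1$ and value $1$. This turns $D_k(t)$ into $D_k(t+1)$ and proves (3) at time $t+1$.

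Thus (4) holds at all times. The outputs are $0$ at times $0$ and $1$, and for $t\geq1$ we have $y_d(t+1)=\lambda_tg_t$ and $y_v(t+1)=\mu_tg_t$. So the network answers exactly once, one step after the marked gate of value $1$, and with the verdict of that gate. □

*Proposition 1:* Every language $L$ is decided in time $O(2^n)$ by an Ev-RNN[$\mathbb Q$] with five neurons. If $L\in$ **P/poly**, then such a network decides $L$ in polynomial time.

*Proof:* Apply Lemmas 1 and 2 to the circuits given by (F1) or (F2). The sum in Lemma 1 is $O(2^n)$ in the first case and polynomially bounded in the second. □

For the converse we follow the idea of [2]: rounding errors grow by at most a constant factor per step.

*Lemma 3:* If an Ev-RNN[$\mathbb R$] decides $L$ in polynomial time, then $L\in$ **P/poly**.

*Proof:* Let the network have $N$ neurons, weights of absolute value at most $W$, and polynomial time bound $T=T(n)$. Put $K=NW+N+4$, and let $\varepsilon$ be the largest power of $2$ not exceeding $K^{-T}/4$. The advice for length $n$ consists of $\varepsilon$ and all weights at times $t<T$, rounded down to multiples of $\varepsilon$. It has $O(T^2)$ bits.

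A Turing machine iterates (1) for $T$ steps with these weights, rounding each new activation down to a multiple of $\varepsilon$. All numbers have $O(T)$ bits, so this takes polynomial time.

Let $\delta_t$ be the largest error in an activation at time $t$. True and simulated activations lie in $[0,1]$, and $\sigma$ is $1$-Lipschitz. Each update involves $N+3$ rounded weights and one final rounding, so

$$\delta_0=0,\qquad \delta_{t+1}\le NW\delta_t+(N+4)\,\varepsilon.$$

By induction, $\delta_t\le K^t\varepsilon\le\frac14$ for $t\le T$. The true outputs are always $0$ or $1$. The machine therefore recovers them by comparing the simulated outputs with $\frac12$, and answers as the network does. □

Every Ev-RNN[$\mathbb Q$] is an Ev-RNN[$\mathbb R$], so Proposition 1 and Lemma 3 apply to both classes. This proves the main result of [1, Theorem 3], together with its real-weighted version.

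*Theorem 2:* The following hold for Ev-RNN[$\mathbb Q$]'s, and also for Ev-RNN[$\mathbb R$]'s.

(a) Every language is decided by such a network in time $O(2^n)$.

(b) A language is decided by such a network in polynomial time if and only if it belongs to **P/poly**.

In both parts, five neurons suffice.

The class **P/poly** contains every unary language, including undecidable ones, so these networks exceed Turing machines already in polynomial time. Comparing Theorems 1 and 2 gives the remaining statement, [1, Theorem 4].

*Theorem 3:* RNN[$\mathbb R$]'s, Ev-RNN[$\mathbb Q$]'s and Ev-RNN[$\mathbb R$]'s decide the same languages in polynomial time, namely those of **P/poly**, and the same languages in exponential time, namely all of them.

## V. Conclusion

The super-Turing power of evolving networks can be established without first building a computer out of static neurons. Three neurons suffice to evaluate an arbitrary circuit: $x$ holds the operands of future gates, while $p$ and $q$ are the OR and the AND of the current operands. Their sum erases the current digit, and $1-q$ is the value of the gate. Two more neurons report the answer.

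The construction also gives one architecture and one weight bound for all languages, at a cost of one step per gate. It does use rational weights of unbounded length, as [1] does, and we make no claim to simplify the refinements in [4], [5].

## Appendix: Static Real Weights

We prove Theorem 1, so that the comparison in Theorem 3 is also self-contained. A static network is a special evolving one, so Lemma 3 gives the upper bound. A language and its mirror image have circuits of the same size, so the lower bounds follow from (F1), (F2), Lemma 1 and the next lemma. Its proof uses the Cantor-set stacks of [2], [3].

*Lemma 4:* If a stream circuit decides the mirror image of $L$ in time $T$, then some RNN[$\mathbb R$] decides $L$ in time $O(n+T(n)^2)$.

*Proof:* Encode a bit sequence $w=w_0w_1\cdots$ by $\langle w\rangle=\sum_{i\ge0}2w_i3^{-i-1}$. Then

$$\sigma(3\langle w\rangle-1)=w_0,\qquad 3\langle w\rangle-2w_0=\langle w_1w_2\cdots\rangle.\tag{5}$$

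*A program.* Take six registers $X=(S,R,B,G,O_d,O_v)$, initially $0$. In each instruction below, $\sigma$ is applied to the right-hand side. Unassigned registers keep their values, except $O_d$ and $O_v$, which return to $0$.

First, for each successive input bit $v$, execute the instruction $I_0$: $S\leftarrow(S+2v+6)/9$. Now $S=\langle1\,u_{n-1}\cdots1\,u_0\,000\cdots\rangle$, which interleaves the validation and data streams of the mirror image of $u$.

Next evaluate $g_1,g_2,\dots$ in turn, prefixing each value to the sequence in $S$. When $g_k$ is reached, its operands lie at positions below $3k$ that do not depend on $u$. By (5), the bit at position $i$ is fetched into $B$ by executing $R\leftarrow S$ and $B\leftarrow3R-1$, followed by $i$ repetitions of $R\leftarrow3R-2B$ and $B\leftarrow3R-1$. The gate is processed as follows.

1. Fetch the first operand and execute $G\leftarrow B$.
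2. Fetch the second operand and execute $G\leftarrow2-G-B$, which computes the NAND.
3. Execute $S\leftarrow(S+2G)/3$.
4. If $g_k$ is accepting, execute $(O_d,O_v)\leftarrow(G,G)$. If it is rejecting, execute $O_v\leftarrow G$.

This is a fixed infinite program made of eight distinct instructions $I_1,\dots,I_8$. It spends $O(k)$ steps on $g_k$, and so gives its single, correct answer within $O(T(n)^2)$ steps.

*A network that runs it.* For $1\le j\le8$, let the real number $\rho_j$ encode the bit sequence that indicates the occurrences of $I_j$ in the program. Introduce neurons

$$v(t+1)=\sigma(u_d(t)),\qquad e_0(t+1)=\sigma(u_v(t)),$$

$$h_j(t+1)=\sigma(z_j(t)),\qquad e_j(t+1)=\sigma(3z_j(t)-1),$$

where $z_j=\rho_j(e_0-u_v)+3h_j-2e_j$. The difference $e_0-u_v$ is $-1$ at time $0$, is $1$ at time $n$, and is $0$ otherwise. Hence $h_j=e_j=0$ through time $n$, and by (5), $e_j$ then lists the bits encoded by $\rho_j$. So at each time $t\ge1$ exactly one of the bits $e_0,\dots,e_8$ is $1$, and it names the instruction due. For $1\le t\le n$ this is $I_0$, with $v(t)=u_{t-1}$.

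Each $I_j$ has the form $X\leftarrow\sigma(A_j(X,v))$ with $A_j$ affine. Let $C$ bound all coordinates of all the $A_j$ on $[0,1]^7$. For $0\le j\le8$, add a bank $X_j$ of six neurons, updated coordinatewise by

$$X_j(t+1)=\sigma\big(A_j(X(t),v(t))-C(1-e_j(t))\big),\qquad\text{where }X=X_0+\dots+X_8.$$

Then $X(0)=X(1)=0$. Inductively, at each later step the selected bank receives the result of its instruction and all other banks become $0$. Thus $X$ stays in $[0,1]^6$ and follows the program. The outputs $y_d(t+1)=\sigma(O_d(t))$ and $y_v(t+1)=\sigma(O_v(t))$ complete the network. □
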